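\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\hb}{\hat{\bm{\beta}}}
\newcommand{\tb}{\tilde{\bm{\beta}}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\overset{d}{\to}}

\begin{document}

\title{\bf Asymptotic Normality in Online Decision-Making:\\
A Short Proof by Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An online decision-maker chooses each action with a model fitted to the
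earlier rewards, so the data it collects are dependent. For the two-armed
linear contextual bandit under the $\varepsilon$-greedy policy, Chen, Lu and
Song obtained the asymptotic normality of the online ordinary least squares
estimator from an exponential tail bound and the martingale central limit
theorem. We give a proof of about one page that uses neither. The policy and
its limit are driven by the same random numbers, and a single second moment
identity, used twice, reduces the theorem to the law of large numbers and the
central limit theorem for i.i.d.\ variables. The proof covers the original
range of exploration rates and the variance estimator, and it needs only
finite second moments. We also show that the original statement is false when
the two actions have the same parameter, apart from trivial cases, so every
valid case is recovered. The same argument applies to the weighted least
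squares estimator under a misspecified model.
\end{abstract}

\section{Introduction}
When treatments or recommendations are assigned to people who arrive one at a
time, each response can be used to improve the next assignment. The contextual
bandit \citep{woodroofe1979,li2010} is the standard model of this practice.
Learning in this way raises the reward, but it complicates inference, because
the noise in one reward affects all later decisions. \citet{chen2021} studied
the problem for two actions with linear rewards and the $\varepsilon$-greedy
policy. Their main result, Theorem 3.1 of that paper, says that if the
exploration rate $\varepsilon_t$ is non-increasing and
$t\varepsilon_t^2\to\infty$, then the online ordinary least squares (OLS)
estimator is asymptotically normal and its usual variance estimator is
consistent. The purpose of this paper is to give an elementary proof of that
result.

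The existing arguments of which we are aware are of two kinds. The first is
that of \citet{chen2021}, who derive an exponential tail bound for the
estimator and then verify the hypotheses of the martingale central limit
theorem \citep{hall1980}. The same route to normality is taken in the
extensions by \citet{shen2021}, \citet{guo2026} and \citet{xiang2026}, and
\citet{guoxu2025} apply the martingale central limit theorem to weighted
estimators under general convergent policies. The second kind shows that the
design matrix is stable and appeals to Theorem 3 of \citet{lai1982}, which
itself rests on the martingale central limit theorem. \citet{praharaj2025}
give a recent example for another policy.

A different tradition compares an adaptive experiment with a non-adaptive one.
\citet{melfi2000} transfer limit theorems for i.i.d.\ responses to adaptively
allocated samples. For experiments with a fixed number of batches,
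\citet{hahn2011} and \citet{liowen2023} replace a learned propensity score by
its limit. The latter paper is the closest to ours in method. It generates
treatments from auxiliary uniform variables and compares the estimator with an
oracle version in the limiting experiment, using sample splitting and an
$N^{-1/4}$ rate for the propensities, where $N$ is the sample size. Oracle
assignments built from auxiliary uniforms also appear in \citet{zhang2026}. We
borrow this coupling. We also borrow the idea of bounding the design matrix
from below by its exploration rounds
\citep{goldenshluger2013,bastani2020,chen2021}, and the standard device of
bounding the distance to an oracle by orthogonality in $L^2$
\citep[see, e.g.,][]{saco2026}.

Our contributions are as follows. First, we show that these elementary ideas
suffice for the whole theorem, although the policy is discontinuous, is
updated at every step, and may stop exploring in the limit. No concentration
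inequality beyond Chebyshev's and no limit theorem for dependent variables is
used. As a by-product, bounded covariates and subgaussian errors are replaced
by finite second moments, and the estimation error is expressed as an i.i.d.\
average plus a negligible remainder.

Second, we determine exactly when the original statement holds.
\citet[Appendix E]{zhang2021} pointed out that its proof does not cover two
actions with the same parameter, and \citet{zhang2020} proved non-normality at
such ties for batched bandits. We prove that the statement itself fails at a
tie, unless there is no noise or the policy is completely random. Thus the one
condition that we add cannot be avoided by any proof.

Section \ref{sec:setting} sets up the model and the coupling. The main theorem
and the result on ties are stated in Section \ref{sec:correct}, and the
weighted least squares (WLS) estimator is treated in Section \ref{sec:mis}.
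Section \ref{sec:disc} compares the argument with the earlier ones. All proofs
are in the supplementary material at the end of this document.

\section{Problem Setting and Decision Policy}\label{sec:setting}
At time $t=1,2,\dots$ the decision-maker sees a covariate vector
$\bx_t\in\R^d$, picks an action $\hat a_t\in\{0,1\}$ and receives a reward
$y_t$. The covariates are i.i.d.\ with law $\mathcal{P}_{\bx}$. Given the
past, $\bx_t$ and $\hat a_t=i$, the reward is $\bx_t^T\bb_i$ plus an error
with a fixed law $\mathcal{P}_{ei}$. This is the model of \citet{chen2021}.
All our claims about the estimators depend only on the law of the process, so
we may construct it from i.i.d.\ vectors
\[
\xi_t=(\bx_t,u_t,e_{0,t},e_{1,t})
\]
with four independent components, where $u_t$ is uniform on $(0,1)$ and
$e_{i,t}\sim\mathcal{P}_{ei}$. The reward is
\begin{equation}\label{eq:model}
y_t=\bx_t^T\bb_i+e_{i,t}\quad\text{when }\hat a_t=i .
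\end{equation}

Write $w_{i,s}=I\{\hat a_s=i\}$. The online OLS estimator is
\begin{equation}\label{eq:ols}
\hb_{i,t}=G_{i,t}^{-1}\sum_{s=1}^t w_{i,s}\bx_sy_s,
\qquad G_{i,t}=\sum_{s=1}^t w_{i,s}\bx_s\bx_s^T .
\end{equation}
While $G_{i,t}$ is singular, any estimator involving its inverse may be
defined as an arbitrary function of the data observed so far. Put
$\bb=\bb_1-\bb_0$ and $\hb_t=\hb_{1,t}-\hb_{0,t}$. For a deterministic
sequence $\varepsilon_t\in[0,1]$, the $\varepsilon$-greedy policy is
\begin{equation}\label{eq:policy}
\hat a_t=I\{u_t\le\hat\pi_t\},\qquad
\hat\pi_t=(1-\varepsilon_t)I\{\hb_{t-1}^T\bx_t\ge0\}+\frac{\varepsilon_t}{2}.
\end{equation}
A warm-up of $T_0\ge1$ fair coin tosses is included by setting
$\varepsilon_t=1$ for $t\le T_0$.

When $\varepsilon_t$ has a limit $\varepsilon_\infty$, we define the
\emph{limiting policy} from the same $u_t$ by
\begin{equation}\label{eq:limit}
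a_t^*=I\{u_t\le\pi^*(\bx_t)\},\qquad
\pi^*(\bx)=(1-\varepsilon_\infty)I\{\bb^T\bx\ge0\}+\frac{\varepsilon_\infty}{2}.
\end{equation}
Let $w_{i,t}^*=I\{a_t^*=i\}$, $p_1=\pi^*$ and $p_0=1-\pi^*$. Since $a_t^*$ is
a function of $\xi_t$ alone, the limiting policy produces i.i.d.\ data.
Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or matrix, $\succeq$
is the positive semidefinite order, and $\bx$ denotes a draw from
$\mathcal{P}_{\bx}$.

\section{Inference Under Correctly Specified Model}\label{sec:correct}

\subsection{Parameter Inference}
Whenever $G_{i,t}$ is invertible, \eqref{eq:model} and \eqref{eq:ols} give
\begin{equation}\label{eq:error}
\hb_{i,t}-\bb_i=G_{i,t}^{-1}M_{i,t},\qquad
M_{i,t}=\sum_{s=1}^t w_{i,s}\bx_se_{i,s}.
\end{equation}
Our plan is to replace $w_{i,s}$ by $w_{i,s}^*$ in both factors. We use three
assumptions.

\begin{assumption}\label{as:mom}
$\E\|\bx\|^2<\infty$, the matrix $\Sigma=\E(\bx\bx^T)$ is positive definite,
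and $\mathcal{P}_{ei}$ has mean zero and finite variance $\sigma_i^2$ for
$i=0,1$.
\end{assumption}

\begin{assumption}\label{as:eps}
$\varepsilon_t$ is non-increasing, with limit $\varepsilon_\infty\ge0$, and
$t\varepsilon_t^2\to\infty$.
\end{assumption}

\begin{assumption}\label{as:tie}
Either $P(\bb^T\bx=0)=0$ or $\varepsilon_\infty=1$.
\end{assumption}

The conditions of \citet{chen2021} imply Assumptions \ref{as:mom} and
\ref{as:eps}. They imply Assumption \ref{as:tie} whenever $\bb_0\ne\bb_1$, as
explained in Section \ref{sec:tie}.

One identity handles the dependence in the data. If each $v_s$ is a bounded
function of $(\xi_1,\dots,\xi_{s-1},\bx_s,u_s)$, then under Assumption
\ref{as:mom}
\begin{equation}\label{eq:orth}
\E\Big\|\sum_{s=1}^t v_s\bx_se_{i,s}\Big\|^2
=\sigma_i^2\sum_{s=1}^t\E\big(v_s^2\|\bx_s\|^2\big).
\end{equation}
To see this, expand the square. In every term, the error with the latest index
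is independent of the other factors. It has mean zero, so only the diagonal
terms survive. The choice $v_s=w_{i,s}$ leads to consistency.

\begin{proposition}[Consistency of the online OLS estimator]\label{prop:cons}
Under Assumptions \ref{as:mom} and \ref{as:eps}, for $i=0,1$, we have
$\lambda_{\min}(G_{i,t})\ge t\varepsilon_t\lambda_{\min}(\Sigma)/4$ with
probability tending to one, and $M_{i,t}=O_P(\sqrt t)$. Hence
\[
\hb_{i,t}-\bb_i=O_P\big(1/(\sqrt t\,\varepsilon_t)\big)=o_P(1).
\]
\end{proposition}

It follows that the two policies seldom disagree. We shall not need a rate.

\begin{corollary}[Agreement with the limiting policy]\label{cor:agree}
Under Assumptions \ref{as:mom}--\ref{as:tie},
\[
P(\hat a_s\ne a_s^*)=\E|\hat\pi_s-\pi^*(\bx_s)|\to0\quad\text{as }s\to\infty.
\]
\end{corollary}

The choice $v_s=w_{i,s}-w_{i,s}^*$ in \eqref{eq:orth} now leads to the main
theorem. With $\mathcal{X}_1=\{\bx:\bb^T\bx\ge0\}$ and
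$\mathcal{X}_0=\{\bx:\bb^T\bx<0\}$, define
\[
Q_i=\E\{p_i(\bx)\bx\bx^T\}
=\frac{\varepsilon_\infty}{2}\Sigma
+(1-\varepsilon_\infty)\int_{\mathcal{X}_i}\bx\bx^T\,d\mathcal{P}_{\bx}.
\]

\begin{theorem}[Asymptotic normality of the online OLS estimator]\label{thm:ols}
Suppose that Assumptions \ref{as:mom}--\ref{as:tie} hold. For each action $i$
for which $S_i=\sigma_i^2Q_i^{-1}$ is defined, that is, for which $Q_i$ is
invertible,
\begin{equation}\label{eq:main}
\sqrt t\,(\hb_{i,t}-\bb_i)
=Q_i^{-1}\frac1{\sqrt t}\sum_{s=1}^t w_{i,s}^*\bx_se_{i,s}+o_P(1)
\dto\mathcal{N}_d(\mathbf{0},S_i),
\end{equation}
and
\begin{equation}\label{eq:varest}
\hat S_{i,t}=
\frac{\sum_{s=1}^t w_{i,s}(y_s-\bx_s^T\hb_{i,t})^2}{\sum_{s=1}^t w_{i,s}}
\Big(\frac1tG_{i,t}\Big)^{-1}\pto S_i .
\end{equation}
If both $S_0$ and $S_1$ are defined, the two estimators converge jointly to
independent limits. In particular,
$\sqrt t\,(\hb_t-\bb)\dto\mathcal{N}_d(\mathbf{0},S_0+S_1)$.
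\end{theorem}

By \eqref{eq:main}, the online estimator agrees to first order with the OLS
estimator of an experimenter who had followed the limiting policy from the
start. This explains the form of $S_i$.

\subsection{Actions With Equal Parameters}\label{sec:tie}
By the \emph{original conditions} we mean those of Theorem 3.1 in
\citet{chen2021}: Assumption \ref{as:eps} holds, $\Sigma$ is positive
definite, the errors are subgaussian, and $\bx=(1,\bz^T)^T$ with $\bz$ bounded
and having a Lebesgue density.\footnote{That paper asks for a density of
$\bx$ on $\R^d$, which in the presence of an intercept has to be read as a
density of $\bz$. Theorem \ref{thm:ols} does not require an intercept, so it
covers either reading.} The conclusion stated there consists of the normal
limit in \eqref{eq:main} and of \eqref{eq:varest} for $i=0,1$, and it
presupposes that $S_0$ and $S_1$ are defined.

Under the original conditions, $P(\mathbf{b}^T\bx=0)=0$ for every
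$\mathbf{b}\ne\mathbf{0}$. Theorem \ref{thm:ols} therefore gives the full
conclusion when $\bb_0\ne\bb_1$, and also when $\varepsilon_\infty=1$. Now
suppose that $\bb_0=\bb_1$. If $\varepsilon_\infty=0$, then $Q_0=0$ and $S_0$
is undefined. If $\sigma_0=\sigma_1=0$, the conclusion is trivial, because by
Proposition \ref{prop:cons} we have $\hb_{i,t}=\bb_i$ and $\hat S_{i,t}=0$
with probability tending to one. In every remaining case the conclusion is
false.

\begin{proposition}[Failure under equal parameters]\label{prop:tie}
Suppose that the original conditions hold, $\bb_0=\bb_1$ and
$0<\varepsilon_\infty<1$.
\begin{enumerate}
\item[(a)] If $\sigma_i>0$, then $\hat S_{i,t}$ does not converge in
probability to $S_i$.
\item[(b)] Let $\bb_0=\bb_1=\mathbf{0}$, let both error laws be standard
normal, and use the Moore--Penrose inverse in \eqref{eq:ols}. Then
$\sqrt t\,(\hb_{i,t}-\bb_i)\dto\mathcal{N}_d(\mathbf{0},S_i)$ fails for at
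least one $i$.
\end{enumerate}
\end{proposition}

\section{Extension to Model Misspecification}\label{sec:mis}

\subsection{Model Setting}
Now let the reward of action $i$ be $\phi_i(\bx_t)+e_{i,t}$ for an unknown
function $\phi_i$. The target is the least false parameter
$\bb_i^*=\Sigma^{-1}\E\{\bx\phi_i(\bx)\}$. The online WLS estimator of
\citet{chen2021} is
\[
\tb_{i,t}=\Big(\sum_{s=1}^t\tilde w_{i,s}\bx_s\bx_s^T\Big)^{-1}
\sum_{s=1}^t\tilde w_{i,s}\bx_sy_s,\qquad
\tilde w_{1,s}=\frac{\tilde a_s}{\tilde\pi_s},\quad
\tilde w_{0,s}=\frac{1-\tilde a_s}{1-\tilde\pi_s},
\]
where $\tilde a_t$ and $\tilde\pi_t$ are given by \eqref{eq:policy} with
$\tb_{1,t-1}-\tb_{0,t-1}$ in place of $\hb_{t-1}$. In this section, $\bb$
stands for $\bb_1^*-\bb_0^*$ in \eqref{eq:limit} and in Assumption
\ref{as:tie}.

\subsection{Parameter Inference}
The coupling applies to these weights as well. It gives Theorem 4.1 of
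\citet{chen2021}, again with ties excluded by Assumption \ref{as:tie}.

\begin{theorem}[Asymptotic normality of the online WLS estimator]\label{thm:wls}
Suppose that Assumptions \ref{as:mom}--\ref{as:tie} hold,
$\varepsilon_\infty>0$, $\bx$ is bounded, and $\E\phi_i(\bx)^2<\infty$ for
$i=0,1$. Then
\[
\sqrt t\,(\tb_{i,t}-\bb_i^*)\dto
\mathcal{N}_d(\mathbf{0},\Sigma^{-1}H_i\Sigma^{-1}),\qquad
H_i=\E\left[\frac{\{\phi_i(\bx)-\bx^T\bb_i^*\}^2+\sigma_i^2}{p_i(\bx)}\,
\bx\bx^T\right].
\]
Moreover,
$\hat\Sigma_t^{-1}\hat H_{i,t}\hat\Sigma_t^{-1}\pto\Sigma^{-1}H_i\Sigma^{-1}$,
where
\[
\hat\Sigma_t=\frac1t\sum_{s=1}^t\bx_s\bx_s^T,\qquad
\hat H_{i,t}=\frac1t\sum_{s=1}^t
\tilde w_{i,s}^2(y_s-\bx_s^T\tb_{i,t})^2\bx_s\bx_s^T .
\]
\end{theorem}

\section{Discussions}\label{sec:disc}

\subsection{Comparison With Earlier Proofs}
The first saving is in the proof of consistency. \citet{chen2021} observed
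that the smallest eigenvalue of $G_{i,t}$ has only to outgrow $\sqrt t$, and
they made this precise through the exponential tail bound of their Proposition
3.1. Here we keep only the rounds that are forced at the \emph{final} rate
$\varepsilon_t$. They form an i.i.d.\ sample, so the weak law of large numbers
bounds $G_{i,t}$ from below, while \eqref{eq:orth} bounds $M_{i,t}$ from
above.

The second saving is in the limit law. The martingale route requires a
conditional Lindeberg condition, the limit of the conditional variances, the
martingale central limit theorem, and a law of large numbers for the dependent
design. Quoting \citet{lai1982} moves part of this work into the quoted
theorem and leaves the stability of the design to be proved. Under the
coupling, the design matrix, the number of times an action is taken and the
sum of squared errors all converge by one $L^1$ estimate, and the same
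estimate turns $M_{i,t}$ into an i.i.d.\ sum through \eqref{eq:orth}. The only
limit theorems quoted are the weak law of large numbers and the central limit
theorem for i.i.d.\ vectors, together with Slutsky's theorem.

\subsection{Conclusions and Future Work}
Inference for the reward parameters under the $\varepsilon$-greedy policy
reduces to inference in an i.i.d.\ experiment. The reduction uses two
properties of the policy: it forces each action often enough, and its
propensities converge once the estimates do. Other policies with these
properties are natural candidates for the same treatment. We have not
re-derived the finite-sample tail bounds of \citet{chen2021}, which the main
theorem turns out not to need, or their results on value inference. The latter
involve a bias from wrong decisions, and so call for a quantitative version of
Corollary \ref{cor:agree}.

\bigskip
\begin{center}
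{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\noindent Section \ref{sec:proofmain}, together with the identity
\eqref{eq:orth}, is the complete proof of Theorem \ref{thm:ols}. It does not
depend on Section \ref{sec:proofother}.

\section{Proof of Main Results}\label{sec:proofmain}

\begin{proof}[Proof of Proposition \ref{prop:cons}]
For $s\le t$ we have $\varepsilon_s\ge\varepsilon_t$, so
$\varepsilon_t/2\le\hat\pi_s\le1-\varepsilon_t/2$. Whatever the history,
$u_s\le\varepsilon_t/2$ forces action $1$ and $u_s>1-\varepsilon_t/2$ forces
action $0$. Let $J_t$ be the set of $s\le t$ at which action $i$ is forced in
this way. Its size $n_t$ is $\mathrm{Binomial}(t,\varepsilon_t/2)$ and
$t\varepsilon_t\to\infty$, so $n_t/(t\varepsilon_t)\pto1/2$ by Chebyshev's
inequality. Since $J_t$ is independent of the covariates, the weak law of
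large numbers, applied conditionally on $J_t$, gives
\[
\frac{G_{i,t}}{t\varepsilon_t}\succeq
\frac{n_t}{t\varepsilon_t}\cdot\frac1{n_t}\sum_{s\in J_t}\bx_s\bx_s^T
\pto\frac{\Sigma}{2}.
\]
This proves the eigenvalue bound. By \eqref{eq:orth},
$\E\|M_{i,t}\|^2\le t\sigma_i^2\E\|\bx\|^2$, so $M_{i,t}=O_P(\sqrt t)$. The
last claim follows from \eqref{eq:error}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:agree}]
The equality holds because $u_s$ is uniform and independent of
$(\hat\pi_s,\bx_s)$. The indicators $I\{\hb_{s-1}^T\bx_s\ge0\}$ and
$I\{\bb^T\bx_s\ge0\}$ can differ only if
$|\bb^T\bx_s|\le\|\hb_{s-1}-\bb\|\,\|\bx_s\|$. Hence, for any $\eta>0$,
\[
\E|\hat\pi_s-\pi^*(\bx_s)|\le
\frac{\varepsilon_s-\varepsilon_\infty}{2}+P(\|\hb_{s-1}-\bb\|>\eta)
+(1-\varepsilon_\infty)P(|\bb^T\bx|\le\eta\|\bx\|).
\]
The first two terms vanish as $s\to\infty$, the second by Proposition
\ref{prop:cons}. As $\eta\downarrow0$, the third tends to
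$(1-\varepsilon_\infty)P(\bb^T\bx=0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ols}]
Let $D_s=I\{\hat a_s\ne a_s^*\}=|w_{i,s}-w_{i,s}^*|$. By Corollary
\ref{cor:agree},
\begin{equation}\label{eq:cesaro}
\frac1t\sum_{s=1}^t\E D_s\to0 .
\end{equation}
Let $h_s=h(\xi_s)$ for an integrable scalar or matrix function $h$. For any
$c>0$ we have $D_s\|h_s\|\le cD_s+\|h_s\|I\{\|h_s\|>c\}$. Take expectations,
average over $s\le t$, and let $t\to\infty$ and then $c\to\infty$. This gives
\begin{equation}\label{eq:L1}
\frac1t\sum_{s=1}^t\E\big(D_s\|h_s\|\big)\to0 .
\end{equation}
Thus $t^{-1}\sum_{s\le t}w_{i,s}h_s$ differs by $o_P(1)$ from the i.i.d.\
average $t^{-1}\sum_{s\le t}w_{i,s}^*h_s$. Taking $h_s=\bx_s\bx_s^T$, $1$ and
$e_{i,s}^2$ in turn, we get
\begin{equation}\label{eq:lln}
\frac1tG_{i,t}\pto Q_i,\qquad
\frac1t\sum_{s=1}^tw_{i,s}\pto q_i,\qquad
\frac1t\sum_{s=1}^tw_{i,s}e_{i,s}^2\pto q_i\sigma_i^2,
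\end{equation}
where $q_i=\E p_i(\bx)$ is positive because $Q_i\ne0$.

Next put $M_{i,t}^*=\sum_{s\le t}w_{i,s}^*\bx_se_{i,s}$. By \eqref{eq:orth}
and \eqref{eq:L1},
\[
\frac1t\,\E\|M_{i,t}-M_{i,t}^*\|^2
=\frac{\sigma_i^2}{t}\sum_{s=1}^t\E\big(D_s\|\bx_s\|^2\big)\to0 .
\]
The summands of $M_{i,t}^*$ are i.i.d.\ with mean zero and covariance
$\sigma_i^2Q_i$, so
$M_{i,t}^*/\sqrt t\dto\mathcal{N}_d(\mathbf{0},\sigma_i^2Q_i)$. Now
\eqref{eq:main} follows from \eqref{eq:error}, \eqref{eq:lln} and Slutsky's
theorem. The pair $(M_{0,t}^*,M_{1,t}^*)$ is also an i.i.d.\ sum, and its
cross-covariance is zero because $w_{0,s}^*w_{1,s}^*=0$. This gives the joint
statement.

Finally, the residual sum of squares is
\begin{equation}\label{eq:rss}
\sum_{s=1}^tw_{i,s}(y_s-\bx_s^T\hb_{i,t})^2
=\sum_{s=1}^tw_{i,s}e_{i,s}^2-M_{i,t}^TG_{i,t}^{-1}M_{i,t}.
\end{equation}
The last term is $O_P(1)$, so \eqref{eq:varest} follows from \eqref{eq:lln}.
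\end{proof}

\section{Proof of Additional Results}\label{sec:proofother}

\begin{proof}[Proof of Proposition \ref{prop:tie}]
Here $\bb=\mathbf{0}$, so $p_1=1-\varepsilon_\infty/2$ and
$p_0=\varepsilon_\infty/2$ are constants and $Q_i=p_i\Sigma$.

(a) Because of the intercept, $N_{i,t}=\sum_{s\le t}w_{i,s}$ is the top left
entry of $G_{i,t}$. By Proposition \ref{prop:cons}, which does not use
Assumption \ref{as:tie}, there is $c>0$ such that
$N_{i,t}\ge\lambda_{\min}(G_{i,t})\ge ct$ with probability tending to one, and
the last term of \eqref{eq:rss} is $O_P(1)$. The variables
$w_{i,s}(e_{i,s}^2-\sigma_i^2)$ are orthogonal with bounded second moments, so
their sum over $s\le t$ is $O_P(\sqrt t)$. Hence the scalar factor in
$\hat S_{i,t}$ converges in probability to $\sigma_i^2>0$.

Suppose that $\hat S_{i,t}\pto S_i$. Then $G_{i,t}/t\pto Q_i$, and so
$N_{i,t}/t\pto p_i$. Since $N_{0,t}+N_{1,t}=t$, bounded convergence gives, for
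either value of $i$,
\begin{equation}\label{eq:freq}
\frac1t\sum_{s=1}^t\E\hat a_s\to p_1>\frac12 .
\end{equation}
As $\hat\pi_s\le1-\varepsilon_s/2\le p_1$, we have $\hat a_s\le a_s^*$ and
$\E D_s=p_1-\E\hat a_s$. So \eqref{eq:freq} implies \eqref{eq:cesaro}. The
proof of Theorem \ref{thm:ols} used Assumption \ref{as:tie} only through
\eqref{eq:cesaro}, and therefore
$\sqrt t\,\hb_t\dto Z\sim\mathcal{N}_d(\mathbf{0},S_0+S_1)$, with a positive
definite covariance. Take $Z$ independent of $\bx$. Since $\bx\ne\mathbf{0}$,
the variable $Z^T\bx$ is symmetric and has no atom at zero. Since $\bx_{t+1}$
is independent of $\hb_t$, it follows that
$P(\hb_t^T\bx_{t+1}\ge0)\to1/2$. By \eqref{eq:policy}, $\E\hat a_t\to1/2$,
which contradicts \eqref{eq:freq}.

(b) Fix $t\ge1$ and condition on $(\xi_1,\dots,\xi_{t-1},\bx_t,u_t)$, which
determines $j=\hat a_t$. Then $\hb_t$ is an affine function of $e_{j,t}$ with
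slope $\pm G_{j,t}^{+}\bx_t$, where $G_{j,t}^{+}$ is the Moore--Penrose
inverse. The slope is nonzero, because $\bx_t$ is a nonzero vector in the
range of $G_{j,t}$. So, almost surely, $\hb_t\ne\mathbf{0}$ and hence
$\hb_t^T\bx_{t+1}\ne0$.

Now replace every $\xi_s$ by $(\bx_s,1-u_s,e_{1,s},e_{0,s})$, which preserves
the law of the sequence. The first decision is a fair coin toss and no later
decision meets a tie. By induction on $s$, the replacement almost surely turns
$\hat\pi_s$ into $1-\hat\pi_s$ and $\hat a_s$ into $1-\hat a_s$, and exchanges
$\hb_{0,s}$ with $\hb_{1,s}$. The two estimators therefore have the same law
at every time. But $S_0=\Sigma^{-1}/p_0$ differs from $S_1=\Sigma^{-1}/p_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wls}]
Fix $i$ and put
\[
\omega_s=\tilde w_{i,s},\qquad
\omega_s^*=\frac{I\{a_s^*=i\}}{p_i(\bx_s)},\qquad
r_s=\phi_i(\bx_s)-\bx_s^T\bb_i^*+e_{i,s}.
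\]
The estimation error $\Delta_t=\tb_{i,t}-\bb_i^*$ equals
$(\sum_{s\le t}\omega_s\bx_s\bx_s^T)^{-1}\sum_{s\le t}\omega_s\bx_sr_s$
whenever the inverse exists. Both weights lie in $[0,2/\varepsilon_\infty]$
and have conditional mean one given
$(\xi_1,\dots,\xi_{s-1},\bx_s,e_{i,s})$. Also $\E(\bx_sr_s)=\mathbf{0}$, by
the definition of $\bb_i^*$. So $\omega_s\bx_sr_s$ and $\omega_s^*\bx_sr_s$
have mean zero given $\xi_1,\dots,\xi_{s-1}$, and
\begin{equation}\label{eq:orth2}
\E\Big\|\sum_{s=1}^tv_s\bx_sr_s\Big\|^2
=\sum_{s=1}^t\E\big(v_s^2\|\bx_s\|^2r_s^2\big)
\quad\text{for } v_s=\omega_s \text{ and for } v_s=\omega_s-\omega_s^* .
\end{equation}

Since $\omega_s\ge I\{\tilde a_s=i\}$, the proof of Proposition
\ref{prop:cons} applies with \eqref{eq:orth2} in place of \eqref{eq:orth}, and
shows that both WLS estimators are consistent. The proof of Corollary
\ref{cor:agree} then gives
$P(\tilde a_s\ne a_s^*)=\E|\tilde\pi_s-\pi^*(\bx_s)|\to0$. The denominators of
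the weights are at least $\varepsilon_\infty/2$, so
$\E|\omega_s-\omega_s^*|\to0$. Hence \eqref{eq:cesaro} holds for
$D_s=\varepsilon_\infty|\omega_s-\omega_s^*|/2\in[0,1]$, and \eqref{eq:L1}
follows as before. Each of $|\omega_s-\omega_s^*|$, $(\omega_s-\omega_s^*)^2$
and $|\omega_s^2-\omega_s^{*2}|$ is at most a constant times $D_s$. By
\eqref{eq:L1}, \eqref{eq:orth2} and the law of large numbers,
\[
\frac1t\sum_{s=1}^t\omega_s\bx_s\bx_s^T\pto\Sigma,\qquad
\frac1t\sum_{s=1}^t\omega_s^2r_s^2\bx_s\bx_s^T\pto H_i,\qquad
\frac1{\sqrt t}\sum_{s=1}^t(\omega_s-\omega_s^*)\bx_sr_s\pto\mathbf{0}.
\]
The vectors $\omega_s^*\bx_sr_s$ are i.i.d.\ with mean zero and covariance
$H_i$, so the central limit theorem and Slutsky's theorem give the normal
limit.

Finally, $\hat H_{i,t}$ is the middle average above with $r_s$ replaced by
$r_s-\bx_s^T\Delta_t$. The covariates and weights are bounded, so this changes
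the average by at most a constant times
$\|\Delta_t\|\,t^{-1}\sum_{s\le t}|r_s|+\|\Delta_t\|^2=o_P(1)$. Thus
$\hat H_{i,t}\pto H_i$, and $\hat\Sigma_t\pto\Sigma$ by the law of large
numbers.
\end{proof}

\end{document}
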